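\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathrm{R}}
\newcommand{\ml}{\mathrm{ML}}
\newcommand{\wml}{\mathrm{wML}}
\newcommand{\co}{\mathrm{C}}
\newcommand{\sch}{\mathrm{S}}
\newcommand{\ch}{\mathrm{CH}}
\newcommand{\wch}{\mathrm{wCH}}
\newcommand{\sits}{\mathbb{S}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1}\quad}

\begin{document}

\title{The Smallest Probability Intervals a Sequence Can Have: A Complete Comparison of Six Types of Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Smallest Probability Intervals a Sequence Can Have}
\institute{}
\maketitle

\begin{abstract}
Intersecting the probability intervals that a binary sequence is random for yields one interval for each of Martin-L\"of, weak Martin-L\"of, computable, Schnorr, Church and weak Church randomness.
Persiau, De Bock and de Cooman proved that four of these coincide if the sequence is Martin-L\"of random for a computable precise forecasting system, and that all six do if this system is also temporal. They left open whether all six notions can be told apart in this way.
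We complete their comparison.
For a sequence that is Schnorr or weakly Church random for a computable precise forecasting system, we find the corresponding interval without assuming temporality.
Our main result then drops all assumptions: six non-empty closed subintervals of $[0,1]$ are the intervals of a single sequence if and only if they obey the inclusions dictated by the relative strength of the notions.
For instance, a sequence can be Church random for $1/2$ and yet be Schnorr random for no interval other than $[0,1]$.

\keywords{probability intervals \and Martin-L\"of randomness \and computable randomness \and Schnorr randomness \and Church randomness \and weighted frequencies.}
\end{abstract}

\section{Introduction}

How precisely does a single infinite binary sequence $\omega$ determine the probability of a one?
In the framework of De Cooman and De Bock \cite{CB}, a sequence can be random for a closed interval of probabilities, and a natural answer is the intersection $I_\R(\omega)$ of all intervals that $\omega$ is random for.
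This answer depends on the randomness notion $\R$.
Persiau, De Bock and de Cooman \cite{PBC} studied it for Martin-L\"of ($\ml$), weak Martin-L\"of ($\wml$), computable ($\co$), Schnorr ($\sch$), Church ($\ch$) and weak Church ($\wch$) randomness.
By their Corollary~1, the six intervals $J_\R=I_\R(\omega)$ always satisfy
\begin{equation}\label{eq:order}
J_\wch\subseteq J_\ch\cap J_\sch
\quad\text{and}\quad
J_\ch\cup J_\sch\subseteq J_\co\subseteq J_\wml\subseteq J_\ml .
\end{equation}

Their main results \cite[Theorems 1 and 2]{PBC} concern a sequence that is $\R$-random for a computable precise forecasting system $\varphi$. They state that $I_\R(\omega)$ equals
\begin{equation}\label{eq:Iphi}
I_\varphi(\omega):=\Big[\liminf_{n\to\infty}\varphi(\omega_{1:n}),\ \limsup_{n\to\infty}\varphi(\omega_{1:n})\Big]
\end{equation}
for $\R\in\{\ml,\wml,\co,\ch\}$, and also for $\R\in\{\sch,\wch\}$ if $\varphi$ is temporal, that is, depends on time only.
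In the opposite direction, they gave two examples \cite[Propositions 6 and 7]{PBC}.
In one, $I_\sch(\omega)\neq I_\co(\omega)$.
In the other, $I_\co(\omega)=\{1/2\}$ while $\omega$ fails to be $\ml$-random for a prescribed interval inside $(0,1)$.
They left open whether all six notions can be distinguished by their intervals.

We take up three questions: (i) can $I_\R(\omega)$ be described without a forecasting system; (ii) what replaces \eqref{eq:Iphi} for $\sch$ and $\wch$ when $\varphi$ is computable and precise but not temporal; and (iii) which relations between the six intervals remain when nothing is assumed about $\omega$?
We answer the first for $\co$, $\sch$, $\ch$ and $\wch$, and the second by explicit formulas.
Our main result answers the third: \emph{every} choice of six non-empty closed subintervals of $[0,1]$ that satisfies \eqref{eq:order} is realised by a single sequence. The endpoints may be arbitrary real numbers.

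Many separations between randomness notions are known for the fair coin \cite{AS,MSU,NST,Wang}.
More recently, Barmpalias and Liu \cite{BL} separated Martin-L\"of randomness from the notions given by several restricted classes of lower semicomputable strategies, one of which restricts the betting ratios much as $\wml$-randomness does.
Separation at a single probability does not by itself separate the intervals, because a sequence may fail to be random for $1/2$ and still be random for every interval around $1/2$.
Our construction uses a non-computable precise forecasting system. Such systems were used in \cite{PBC2} for another purpose, namely to reproduce the set of random sequences of one interval.
We credit the other ideas that we borrow where we explain the construction.

Section~\ref{sec:prelim} recalls the definitions.
Sections~\ref{sec:freq}, \ref{sec:nontemporal} and~\ref{sec:main} treat the three questions in turn.
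Appendix~A collects some standard tools, and Appendix~B contains the proofs.

\section{Forecasting systems and six notions of randomness}\label{sec:prelim}

We use the definitions of \cite{CB,PBC}.
A \emph{path} is an infinite binary sequence $\omega=(\omega_1,\omega_2,\dots)$.
A \emph{situation} is a finite binary string $s$, of length $|s|$. The set of situations is $\sits$ and the empty one is $\square$.
At \emph{time} $n\geq0$, the path $\omega$ is in the situation $\omega_{1:n}=(\omega_1,\dots,\omega_n)$.
An \emph{interval forecast} is a non-empty closed interval $I\subseteq[0,1]$.
A \emph{forecasting system} $\varphi$ assigns an interval forecast to each situation, and we identify $I$ with the constant system.
We call $\varphi$ \emph{precise} if its values are singletons, which we then treat as numbers.
A precise system determines a probability measure $P_\varphi$ on paths, under which $s$ is followed by a one with probability $\varphi(s)$.
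A map on $\sits$ is \emph{temporal} if its value at $s$ depends only on $|s|$.

Write $E_q(f):=qf(1)+(1-q)f(0)$.
A \emph{test supermartingale} for $\varphi$ is a map $T\colon\sits\to[0,\infty)$ such that $T(\square)=1$ and $E_q(T(s\,\cdot))\leq T(s)$ for all $s\in\sits$ and $q\in\varphi(s)$.
A \emph{multiplier process} $D$ assigns a map $D(s)\colon\{0,1\}\to[0,\infty)$ to each situation. It \emph{generates} the process given by $T(\square)=1$ and $T(sx)=T(s)D(s)(x)$.
A \emph{growth function} is a computable, non-decreasing and unbounded map $\tau\colon\mathbb{N}_0\to[0,\infty)$.
A \emph{selection process} is a map $\sigma\colon\sits\to\{0,1\}$.

\begin{definition}[\cite{CB,PBC}]
Consider a path $\omega$ and a forecasting system $\varphi$. With all test supermartingales taken for $\varphi$, the path $\omega$ is
\begin{itemize}
\item $\ml$-random if all lower semicomputable test supermartingales are bounded on $\omega$;
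\item $\wml$-random if all test supermartingales generated by lower semicomputable multiplier processes are bounded on $\omega$;
\item $\co$-random if all computable test supermartingales are bounded on $\omega$;
\item $\sch$-random if no computable test supermartingale $T$ is \emph{computably unbounded} on $\omega$, meaning that $\limsup_n[T(\omega_{1:n})-\tau(n)]\geq0$ for a growth function $\tau$;
\item $\ch$-random ($\wch$-random) if for every recursive (temporal) selection process $\sigma$ with $W_n:=\sum_{l<n}\sigma(\omega_{1:l})\to\infty$,
\begin{align*}
\liminf_{n\to\infty}\frac1{W_n}\sum_{l<n}\sigma(\omega_{1:l})[\omega_{l+1}-\min\varphi(\omega_{1:l})]&\geq0,\\
\limsup_{n\to\infty}\frac1{W_n}\sum_{l<n}\sigma(\omega_{1:l})[\omega_{l+1}-\max\varphi(\omega_{1:l})]&\leq0.
\end{align*}
\end{itemize}
\end{definition}

Randomness for an interval forecast implies randomness for every larger one.
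The intersection $I_\R(\omega)$ of all interval forecasts that $\omega$ is $\R$-random for is non-empty \cite[Section~5]{PBC}.
A path is \emph{almost} $\R$-random for $I$ if it is $\R$-random for $[\min I-\epsilon,\max I+\epsilon]\cap[0,1]$ for all $\epsilon>0$.
Every path $\omega$ is $\R$-random for $I_\R(\omega)$ when $\R\in\{\ch,\wch\}$, and almost so when $\R\in\{\wml,\co,\sch\}$ \cite[Propositions 2 and 3]{PBC}.
We assume nothing of this kind for $\ml$.

\section{Smallest interval forecasts and weighted frequencies}\label{sec:freq}

The intervals $I_\ch(\omega)$ and $I_\wch(\omega)$ are spanned by limits of relative frequencies.
The same turns out to be true for $I_\co(\omega)$ and $I_\sch(\omega)$ once outcomes may be counted fractionally.
A \emph{weight process} is a map $w\colon\sits\to[0,1]$. It is \emph{recursive} if its values are rational and an algorithm outputs them exactly.

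\begin{definition}
A \emph{$\co$-sample} along $\omega$ is a pair $(w,N)$, where $N\subseteq\mathbb{N}$ is infinite and $w$ is a recursive weight process with $W_n:=\sum_{l<n}w(\omega_{1:l})\to\infty$. It is
\begin{itemize}
\item an \emph{$\sch$-sample} if, for some growth function $\tau$, $W_n\geq\tau(n)$ for all large $n\in N$;
\item a \emph{$\ch$-sample} if $w$ is a selection process;
\item a \emph{$\wch$-sample} if $w$ is a temporal selection process.
\end{itemize}
We let $H_\R(\omega)$ be the smallest closed interval that contains, for every $\R$-sample $(w,N)$, all limit points along $N$ of the weighted frequencies
\[
\frac1{W_n}\sum_{l<n}w(\omega_{1:l})\,\omega_{l+1}.
\]
For a precise forecasting system $\varphi$, we define $H^\varphi_\R(\omega)$ in the same way, with $\varphi(\omega_{1:l})$ in place of $\omega_{l+1}$.
\end{definition}

\begin{theorem}\label{thm:freq}
For every $\R\in\{\co,\sch,\ch,\wch\}$ and every path $\omega$: $I_\R(\omega)=H_\R(\omega)$.
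\end{theorem}

The cases $\ch$ and $\wch$ are already in the proof of \cite[Proposition 2]{PBC}.
The other two are in the spirit of the correspondence between selection rules and simple martingales in \cite{AMWZ}.
When a precise forecasting system is available, we can replace the outcomes by their forecasts.

\begin{proposition}\label{prop:forecasts}
Let $\R\in\{\co,\sch,\ch,\wch\}$ and let $\varphi$ be a precise forecasting system.
Then $I_\R(\omega)=H_\R^\varphi(\omega)$ for $P_\varphi$-almost every $\omega$.
If $\varphi$ is computable, this holds for every $\omega$ that is $\R$-random for $\varphi$.
\end{proposition}

\section{What if the forecasting system is not temporal?}\label{sec:nontemporal}

If $\varphi$ is computable, a recursive selection process can pick out the situations with nearly extreme forecasts. Hence $H^\varphi_\co(\omega)=H^\varphi_\ch(\omega)=I_\varphi(\omega)$, in agreement with \cite[Theorem 1]{PBC}.
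Schnorr randomness, however, overlooks forecasts that are issued too rarely.
Call a set $A\subseteq\mathbb{N}_0$ \emph{sparse} if, for every growth function $\tau$, we have $|A\cap[0,n)|\leq\tau(n)$ for all large $n$.

\begin{theorem}\label{thm:nontemporal}
Let $\varphi$ be a computable precise forecasting system.
\begin{enumerate}
\item[(i)] If $\omega$ is $\sch$-random for $\varphi$, then
\begin{align*}
\min I_\sch(\omega)&=\inf\big\{r\in\mathbb{R}:\{l:\varphi(\omega_{1:l})<r\}\text{ is not sparse}\big\},\\
\max I_\sch(\omega)&=\sup\big\{r\in\mathbb{R}:\{l:\varphi(\omega_{1:l})>r\}\text{ is not sparse}\big\}.
\end{align*}
\item[(ii)] If $\omega$ is $\wch$-random for $\varphi$, then $I_\wch(\omega)$ is the smallest closed interval that contains, for every infinite recursive set $A\subseteq\mathbb{N}_0$, all limit points as $n\to\infty$ of the average of $\varphi(\omega_{1:l})$ over $l\in A\cap[0,n)$.
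\end{enumerate}
\end{theorem}

Together with \cite[Theorem 1]{PBC}, this determines $I_\R(\omega)$ for each of the six notions whenever $\omega$ is $\R$-random for a computable precise forecasting system.
The cases $\sch$ and $\wch$ of \cite[Theorem 2]{PBC} follow.
Indeed, if $\varphi$ is also temporal and $r<\max I_\varphi(\omega)$, then $\{l:\varphi(\omega_{1:l})>r\}$ includes an infinite recursive set, and such a set is not sparse.
The lower endpoint behaves likewise, so both formulas reduce to \eqref{eq:Iphi}.
Without temporality, they need not.

\begin{proposition}\label{prop:example}
There are a computable precise forecasting system $\varphi$ and a path $\omega$ that is $\sch$-random and $\wch$-random for $\varphi$, such that $I_\varphi(\omega)=[1/2,1]$ and $I_\sch(\omega)=I_\wch(\omega)=\{1/2\}$.
\end{proposition}

\section{Which smallest interval forecasts can occur together?}\label{sec:main}

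We now drop the assumption that the path is random for a computable precise forecasting system.
Then the inclusions \eqref{eq:order} are the only relations left.

\begin{theorem}\label{thm:main}
Consider any interval forecasts $J_\ml,J_\wml,J_\co,J_\sch,J_\ch,J_\wch$.
There is a path $\omega$ with $I_\R(\omega)=J_\R$ for all six notions $\R$ if and only if \eqref{eq:order} holds.
In that case there is a precise forecasting system $\psi$, in general not computable, such that for $P_\psi$-almost every $\omega$ and all six notions $\R$:
\begin{enumerate}
\item[(i)] $I_\R(\omega)=J_\R$, and this is the smallest interval forecast that $\omega$ is almost $\R$-random for;
\item[(ii)] if $J_\wch$ is not a singleton, then $\omega$ is $\R$-random for an interval forecast $I$ if and only if $J_\R\subseteq I$.
\end{enumerate}
\end{theorem}

This settles the question from \cite[Section 8]{PBC} of whether the six notions all differ, with the largest possible gaps.

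\begin{corollary}\label{cor:gap}
If the inclusion $J_\R\subseteq J_{\R'}$ does not follow from \eqref{eq:order}, then there is a path $\omega$ with $I_{\R'}(\omega)=\{1/2\}$ and $I_\R(\omega)=[0,1]$.
\end{corollary}

For example, some path is $\ch$-random for $1/2$ but $\sch$-random only for $[0,1]$.
Another is almost $\wml$-random for $1/2$ but $\ml$-random only for $[0,1]$. This strengthens the statement of \cite[Proposition 7]{PBC}, where the path depends on the excluded interval and the weaker notion is $\co$.

Let us explain the construction.
Most forecasts of $\psi$ are close to a fixed $p\in J_\wch$.
For each $\R$, we place the endpoints of $J_\R$ as forecasts in certain special situations, which $\R$-tests can exploit but tests that are not at least as strong cannot.

For $\ch$, the special situations are sparse, as in the separations of Schnorr from computable randomness in \cite{NST,Wang}.
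For $\sch$, we weight a situation by the reciprocal of the time left in its block. A selection process can be neutralised at a small cost in this weight, so almost all of the weight can go to special situations.
For $\co$, we combine these two devices.
For $\wml$, the special situations are ones where the computable strategies hardly bet. Finding them requires knowing which programs are total, and the path supplies this information, as in Ambos-Spies's separation of partial computable from computable randomness \cite{AS}.
We transmit it through vanishing perturbations of $p$. These go back to van Lambalgen \cite{vL} and Shen \cite{Shen}, and were used for coding by Merkle \cite{Merkle}.

For $\ml$, we use that a lower semicomputable multiplier is either eventually seen to be close to $1$, or else loses capital in expectation.
An $\ml$-strategy can guess which opponents have already lost heavily, and wait for the others to reveal situations where they hardly bet.
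The use of a short guess is inspired by the compressible partial computably random sequences of \cite{MSU}.
The additional difficulty here is that the special situations must be chosen without looking at future outcomes.

\section{Conclusions and future work}

For a path that is Martin-L\"of random for a computable precise forecasting system, all six intervals can now be read off from the forecasts, whether or not the system is temporal, and at most three of them are distinct.
For a general path, they are constrained by \eqref{eq:order} alone.
So none of the coincidences found in \cite{PBC} holds for all paths.

When $J_\wch$ is a singleton, Theorem~\ref{thm:main} only asserts almost randomness, and we have not determined for which notions the path can then be made random for $J_\R$ itself.
It would also be interesting to find counterparts of Theorem~\ref{thm:freq} for $\wml$ and $\ml$.

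\section*{Appendix A}

A real map is lower (upper) semicomputable if it is the pointwise limit of a recursive non-decreasing (non-increasing) sequence of rational maps, and computable if it is both.
There are only countably many such maps on $\sits$.
There is a uniformly upper semicomputable list $u_1,u_2,\dots$ of all upper semicomputable weight processes: take $u_i:=1-\min\{1,r_i\}$, where $(r_i)$ is the enumeration of the non-negative lower semicomputable maps in \cite[Appendix A]{PBC}.

Besides the Borel--Cantelli lemma and the strong law of large numbers, we use three facts from probability theory \cite{Williams}.
A non-negative supermartingale is almost surely bounded.
If adapted events have conditional probabilities, given the past, that are bounded below by a positive constant, then almost surely infinitely many of them occur (L\'evy).
A sum of $m$ martingale differences in $[-1,1]$ exceeds $\lambda m$ in absolute value with probability at most $2e^{-\lambda^2m/2}$ (Azuma).

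Our betting strategies are of the kind used to derive frequency laws in \cite{CB}.
Since $\ln(1+y)\geq y-y^2$ for $|y|\leq1/2$, we have
\begin{equation}\label{eq:log}
\ln(1+\lambda wz)\geq\lambda w(z-\lambda)\quad\text{for }\lambda\in(0,\tfrac12],\ w\in[0,1],\ z\in[-1,1].
\end{equation}

\begin{lemma}\label{lem:mult}
Let $I$ be an interval forecast that is not a singleton, and let the map $d\colon\{0,1\}\to[0,\infty)$ satisfy $E_q(d)\leq1$ for all $q\in I$.
\begin{enumerate}
\item[(i)] $d\leq K$ for an integer $K\geq2$ that depends only on $I$.
\item[(ii)] If $\epsilon>0$, $[p-\epsilon,p+\epsilon]\subseteq I$ and $w:=\max\{0,1-d(0),1-d(1)\}$, then $E_p(d)\leq1-\epsilon w$ and $d\leq1+w/\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $d(1)\leq1/\max I$ and $d(0)\leq1/(1-\min I)$.
The first claim of (ii) is trivial if $w=0$, so by symmetry assume that $d(1)=1-w$.
With $\alpha:=\epsilon/(1-p+\epsilon)\in[\epsilon,1]$, we get
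\[
E_p(d)=\alpha d(1)+(1-\alpha)E_{p-\epsilon}(d)\leq1-\alpha w\leq1-\epsilon w.
\]
For the second claim, $pd(1)\leq1-(1-p)(1-w)\leq p+w$ and $p\geq\epsilon$. The bound on $d(0)$ is symmetric.
\qed
\end{proof}

\section*{Appendix B}

Exchanging zeros and ones exchanges the roles of upper and lower endpoints. Where the two arguments are symmetric, we give only the one for the upper endpoint.

\section*{Proofs for Section~\ref{sec:freq}}

\proofof{Theorem~\ref{thm:freq}}
For $\R\in\{\ch,\wch\}$, the definition says that $\omega$ is $\R$-random for $I$ if and only if $H_\R(\omega)\subseteq I$. So let $\R\in\{\co,\sch\}$.

To prove that $H_\R(\omega)\subseteq I_\R(\omega)$, let $\omega$ be $\R$-random for $I$. Suppose that the weighted frequencies of an $\R$-sample $(w,N)$ have a limit point $\gamma>\max I$ along $N$.
Choose rationals $r\geq\max I$ and $\lambda>0$ with $r+3\lambda\leq\gamma$.
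The multipliers $1+\lambda w(s)(x-r)$ generate a computable test supermartingale $T$ for $I$.
For infinitely many $n\in N$ the weighted frequency is at least $r+2\lambda$, and then $\ln T(\omega_{1:n})\geq\lambda^2W_n$ by \eqref{eq:log}.
So $T$ is unbounded on $\omega$, and computably unbounded if $\R=\sch$, a contradiction.

For the converse, write $H_\R(\omega)=[a,b]$, fix $\epsilon>0$ and put $I:=[a-\epsilon,b+\epsilon]\cap[0,1]$. It suffices to show that $\omega$ is $\R$-random for $I$.
Suppose that a computable test supermartingale $T$ for $I$ witnesses the contrary.
After replacing $T$ by $(T+1)/2$, we may assume that $T$ is positive, and hence generated by a computable multiplier process $D$.
There is an infinite set $N$ along which $T(\omega_{1:n})\to\infty$. If $\R=\sch$, we may also assume that $T(\omega_{1:n})\geq\tau(n)$ on $N$ for some growth function $\tau$.

Let $\delta(s):=D(s)(1)-D(s)(0)$, with positive and negative parts $\delta^+$ and $\delta^-$. By Lemma~\ref{lem:mult}(i), $|\delta|\leq K$.
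For every $q\in I$,
\[
D(s)(x)=E_q(D(s))+\delta(s)(x-q)\leq1+\delta(s)(x-q),
\]
and therefore
\[
\ln D(s)(x)\leq\delta^+(s)(x-\max I)+\delta^-(s)(\min I-x).
\]
Choose recursive weight processes $w^\pm$ with $|w^\pm(s)-\delta^\pm(s)/K|\leq2^{-|s|}$.
Then $\ln T(\omega_{1:n})\leq K(A_n^++A_n^-+4)$, where
\[
A_n^+:=\sum_{l<n}w^+(\omega_{1:l})(\omega_{l+1}-\max I),\quad
A_n^-:=\sum_{l<n}w^-(\omega_{1:l})(\min I-\omega_{l+1}).
\]
One of these sums, say $A_n^+$, is thus at least $\ln T(\omega_{1:n})/(2K)-2$ on an infinite set $N'\subseteq N$.
Since $\sum_{l<n}w^+(\omega_{1:l})\geq A_n^+$, the pair $(w^+,N')$ is an $\R$-sample.
Its weighted frequencies exceed $\max I$ for all large $n\in N'$, because $A_n^+>0$.
This forces $\max I<1$, so $\max I=b+\epsilon$, and there is a limit point of at least $b+\epsilon$. This contradicts the definition of $b$.
\qed

\proofof{Proposition~\ref{prop:forecasts}}
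By Theorem~\ref{thm:freq}, it suffices to show that for every $\R$-sample $(w,N)$,
\begin{equation}\label{eq:calibration}
\frac1{W_n}\sum_{l<n}w(\omega_{1:l})[\omega_{l+1}-\varphi(\omega_{1:l})]\to0\quad\text{along }N.
\end{equation}
For each recursive weight process $w$, rational $\lambda\in(0,1/2]$ and choice of sign, the multipliers $1\pm\lambda w(s)(x-\varphi(s))$ generate a test supermartingale for $\varphi$, which is computable if $\varphi$ is.
If \eqref{eq:calibration} fails, then by \eqref{eq:log} one of these countably many processes is at least $\exp(\lambda^2W_n)$ at $\omega_{1:n}$ for infinitely many $n\in N$.
It is then unbounded on $\omega$, and computably unbounded if $\R=\sch$.
This happens only on a $P_\varphi$-null set.
It does not happen if $\varphi$ is computable, $\R\in\{\co,\sch\}$ and $\omega$ is $\R$-random for $\varphi$.
For $\R\in\{\ch,\wch\}$, $\R$-randomness gives \eqref{eq:calibration} by definition.
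\qed

\section*{Proofs for Section~\ref{sec:nontemporal}}

\proofof{Theorem~\ref{thm:nontemporal}}
Statement (ii) is Proposition~\ref{prop:forecasts} for $\wch$.
For (i), let $\beta\in[0,1]$ be the supremum in the statement. By Proposition~\ref{prop:forecasts}, we have to show that $\max H_\sch^\varphi(\omega)=\beta$.

If $r>\beta$, then $\{l:\varphi(\omega_{1:l})>r\}$ is sparse.
Let $(w,N)$ be an $\sch$-sample with growth function $\tau$. Since $\sqrt\tau$ is a growth function too, all large $n\in N$ satisfy
\[
\sum_{l<n}w(\omega_{1:l})\varphi(\omega_{1:l})\leq rW_n+\sqrt{\tau(n)}\leq rW_n+\sqrt{W_n}.
\]
Hence $\max H_\sch^\varphi(\omega)\leq r$.

If $r<r'<\beta$ are rational, then $\{l:\varphi(\omega_{1:l})>r'\}$ is not sparse.
As $\varphi$ is computable, some recursive selection process $\sigma$ selects all $s$ with $\varphi(s)>r'$ and no $s$ with $\varphi(s)\leq r$.
Its count along $\omega$ exceeds some growth function on an infinite set $N$.
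So $(\sigma,N)$ is an $\sch$-sample, and $\max H_\sch^\varphi(\omega)\geq r$.
\qed

\proofof{Proposition~\ref{prop:example}}
By a result of Wang \cite{Wang}, in the form given in the proof of \cite[Proposition 6]{PBC}, there are a path $\omega$ that is $\sch$-random for $1/2$ and a recursive selection process $\sigma$ that selects infinitely many situations on $\omega$, each followed by a one.
Then $I_\sch(\omega)=I_\wch(\omega)=\{1/2\}$.
Let $\varphi(s):=1$ if $\sigma(s)=1$, and $\varphi(s):=1/2$ otherwise.
The frequency of ones in $\omega$ tends to $1/2$, so infinitely many situations on $\omega$ are not selected, and $I_\varphi(\omega)=[1/2,1]$.

Let $L$ be generated by the multiplier $x\mapsto2x$ in selected situations and $1$ in the others.
If $T$ is a computable test supermartingale for $\varphi$, then $TL$ is one for $1/2$, and $TL\geq T$ on $\omega$.
So $\omega$ is $\sch$-random for $\varphi$. It is then also $\wch$-random for $\varphi$, by \cite[Equation (1)]{PBC}.
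\qed

\section*{Proofs and additional material for Section~\ref{sec:main}}

We fix six interval forecasts that satisfy \eqref{eq:order}.

\subsection*{The forecasting system $\psi$}

Choose $p\in J_\wch$, in its interior if $J_\wch$ is not a singleton.
For $k\geq2$, let $\epsilon_k:=2^{-k}$ and $\theta_k:=\epsilon_k^2$, and let $p_k\in[\epsilon_k,1-\epsilon_k]$ be a multiple of $\epsilon_k$ with $|p_k-p|\leq\epsilon_k$.

We divide time into consecutive \emph{stages} $k=2,3,\dots$, and let $n_k$ be the first time of stage $k$.
A stage consists of a \emph{message block}, followed by one \emph{$\R$-block} for each of the six notions.
The lengths of the blocks, given below, are recursive functions of $k$ alone. A situation $s$ lies in a block if the time $|s|$ does.
Every situation in the $\R$-block of stage $k$ is declared either \emph{ordinary} or \emph{special}, by recursion on its length, and we put
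\[
\psi(s):=\begin{cases}
p_k&\text{if $s$ is ordinary},\\
\max J_\R&\text{if $s$ is special and $k$ is even},\\
\min J_\R&\text{if $s$ is special and $k$ is odd}.
\end{cases}
\]
Words such as `first' and `earlier', and all sums over situations, refer to the situations on one path.

Let $\sigma_1,\sigma_2,\dots$ list all recursive selection processes and $\tau_1,\tau_2,\dots$ all growth functions. These two lists need not be effective.
Let $f_1,f_2,\dots$ be an effective list of all partial recursive maps from $\sits$ to $\mathbb{Q}\cap[0,1]$, and let $G_k:=\{i\leq k:f_i\text{ is total}\}$.
Choose \emph{active} stages $k_1<k_2<\dots$ such that $k_j\equiv j\pmod2$ and
\begin{equation}\label{eq:active}
\tau_i(n_{k_j})\geq\sum_{h=1}^j\big(1+2^{h^3}\big)\quad\text{for all }i\leq j.
\end{equation}
Put $j(k):=j$ if $k=k_j$, and $j(k):=0$ if $k$ is not active. Note that $j(k)\leq k$.

\paragraph{The message block} has length $2^{7k}$.
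Encode $(G_k,j(k))$ in $2k$ bits, that is, as an integer $0\leq\mu_k<4^k$.
Throughout the block, $\psi$ equals $q_k:=p_k+\mu_k8^{-k}\in[p_k,p_k+\epsilon_k)$.

\paragraph{The $\wch$- and $\ch$-blocks} have length one.
The situations in the $\wch$-block are special. Those in the $\ch$-block are special if and only if $k$ is active.

\paragraph{The $\sch$- and $\co$-blocks} have length $2^{k^3}$.
A \emph{stretch of order $j$} consists of $2^{j^3}$ consecutive times, treated as follows.
For $s$ in the stretch, let $\rho(s)\geq1$ be the number of times left in it, including $|s|$. Let $c_i(s)$ be the number of earlier situations in the stretch that $\sigma_i$ selects.
An index $i\leq j$ \emph{vetoes} $s$ if
\[
\sigma_i(s)=1\quad\text{and}\quad c_i(s)<j\rho(s),
\]
and $s$ is special if no index vetoes it.
The $\sch$-block is a stretch of order $k$.
If $k$ is active, the $\co$-block begins with a stretch of order $j(k)$. All other situations in $\co$-blocks are ordinary.

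\paragraph{The $\wml$-block} has length $k\theta_k^{-2}+1$.
For $i\in G_k$, let $F_i(s)$ be the sum of $f_i$ over the situations in the block that are earlier than $s$.
Only the first situation $s$ with
\begin{equation}\label{eq:wml}
f_i(s)\leq\theta_k(1+F_i(s))\quad\text{for all }i\in G_k
\end{equation}
is special.

\paragraph{The $\ml$-block} consists of $8km$ \emph{rounds} of $m:=k^2$ \emph{slots} each.
So there are $M:=8km^2$ slots, and we give each of them length $kM^2\theta_k^{-2}$.
Recall the list $(u_i)$ from Appendix~A. For $A\subseteq\{1,\dots,k\}$, let
\[
Q(A):=\{s\in\sits:u_i(s)<\theta_k/M\text{ for all }i\in A\}.
\]
Replacing the $u_i$ by their $t$-th rational approximations from above gives sets $Q_t(A)$. These increase to $Q(A)$ and are decidable uniformly in $t$, $k$ and $A$.

An index $i\leq k$ \emph{retires} when the sum of $u_i$ over the ordinary situations of the block reaches $M/\theta_k$.
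Throughout a round, $A$ denotes the set of indices that had not retired before the round began.
Suppose that a slot of this round begins in the situation $s_0$.
Let $\pi_t$ be the probability of visiting $Q_t(A)$ within the slot, starting from $s_0$, when the outcomes are independent with probability $p_k$ for a one.
This rational number can be computed from $t$, $k$, $A$, $p_k$ and $s_0$.

The slot is \emph{armed} if $\pi_t>1-\frac1{2m}$ for some $t$.
In that case, take the least such $t$. The first situation of the slot that lies in $Q_t(A)$, if there is one, is special.
All other situations of the block are ordinary.
A round is \emph{full} if each of its slots contains a special situation.

\subsection*{Properties of the construction}

\begin{lemma}\label{lem:paths}
The following statements hold along every path.
\begin{enumerate}
\item[(a)] In a stretch of order $j$, the sum of $1/\rho$ over all situations is at least $j^3/2$, and its sum over the ordinary ones is at most $j^2$.
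\item[(b)] In any initial part of a stretch of order $j\geq i$, the process $\sigma_i$ selects at most $1/j$ times as many special situations as ordinary ones.
\item[(c)] The times of the special situations in $\ch$- and $\co$-blocks form a sparse set.
\item[(d)] Every $\wml$-block contains exactly one special situation.
\item[(e)] Let $w$ be an upper semicomputable weight process. For all large $k$, every initial part of the $\ml$-block of stage $k$ satisfies
\begin{equation}\label{eq:negligible}
\sum_{s\ \mathrm{special}}w(s)\leq\theta_k\Big(2+\sum_{s\ \mathrm{ordinary}}w(s)\Big).
\end{equation}
If $w$ is computable, the same holds for the $\wml$-block.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first sum is at least $\ln2^{j^3}\geq j^3/2$.
If $s$ is the last situation that $i$ vetoes, then $i$ vetoes at most $c_i(s)+1\leq j\rho(s)$ situations. Each of them contributes at most $1/\rho(s)$, for a total of at most $j$.
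Every ordinary situation is vetoed by one of the $j$ indices.

(b) Let $s$ be the first special situation that $\sigma_i$ selects, if there is one.
Before $s$, it has selected $c_i(s)\geq j\rho(s)$ situations, all of them ordinary. From $s$ on, only $\rho(s)$ situations remain.

(c) For $n_{k_j}\leq n<n_{k_{j+1}}$, the number of these times below $n$ is at most the right-hand side of \eqref{eq:active}. So it is at most $\tau_i(n)$ once $j\geq i$.

(d) If the inequality in \eqref{eq:wml} fails for $i$ at $s$, then $f_i(s)>\theta_k$ and $F_i(s)<1/\theta_k$.
Each failure thus increases $F_i$ by more than $\theta_k$, and $i$ fails at most $\theta_k^{-2}$ times.
There are at most $k$ indices, and the block is longer than $k\theta_k^{-2}$.

(e) Let $w=u_i$ and $k\geq i$, and consider an initial part of the $\ml$-block. It contains at most $M$ special situations.
If $i$ has not retired by the end of this part, then $w<\theta_k/M$ in each of them, so their sum is at most $\theta_k$.
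If $i$ has retired, their sum is at most $M$, which is at most $\theta_k$ times the sum over the ordinary situations.

If $w$ is computable, choose a total $f_i$ with $|f_i(s)-w(s)|\leq4^{-|s|}$, and let $k\geq i$.
By \eqref{eq:wml}, $f_i$ satisfies \eqref{eq:negligible} in the $\wml$-block with $1$ in place of $2$.
This block starts after time $k$, so the approximation errors in it add up to less than $4^{-k}=\theta_k$. This gives \eqref{eq:negligible} for $w$.
\qed
\end{proof}

\begin{lemma}\label{lem:typical}
The following statements hold for $P_\psi$-almost every $\omega$.
\begin{enumerate}
\item[(a)] There is a recursive \emph{decoder} that, given $k$ and any string of outcomes for the message block of stage $k$, returns a set $G\subseteq\{1,\dots,k\}$ and an integer $0\leq j\leq k$, and that returns $(G_k,j(k))$ on $\omega$ for every $k$.
\item[(b)] Infinitely many even stages and infinitely many odd stages have a full round.
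\item[(c)] For every rational $\lambda>0$ and all large $k$, in each round of stage $k$ the sum of $\omega_{|s|+1}-\psi(s)$ over the special situations $s$ is at most $\lambda k^2$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Round the relative frequency of ones in the message block to a nearest multiple of $8^{-k}$.
By Chebyshev's inequality, the result differs from $q_k$ with probability at most $8^{2k}/2^{7k}=2^{-k}$.
From $q_k$ we recover $\mu_k$, as the remainder of $8^kq_k$ modulo $4^k$. If the decoded integer $j$ exceeds $k$, we return $0$ instead.
By the Borel--Cantelli lemma, this procedure almost surely errs in only finitely many stages. The correct answers for those stages can be built into the decoder, which may depend on $\omega$.

(b) Fix $k$, and condition on the outcomes before the $\ml$-block.
Call a round \emph{costly} if one of its slots does not visit $Q(A)$.
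All situations in such a slot are ordinary, and some $i\in A$ has $u_i\geq\theta_k/M$ in at least $M^2\theta_k^{-2}$ of them. So $i$ retires during that round.
Hence at most $k$ rounds are costly.

In an armed slot, the forecast is $p_k$ until the first visit to $Q_t(A)$. Given its past, such a slot therefore lacks a special situation with probability $1-\pi_t<\frac1{2m}$.
In an unarmed slot, all forecasts are $p_k$. Given its past, such a slot avoids $Q(A)$ with probability $1-\sup_t\pi_t\geq\frac1{2m}$.
By considering the first unarmed slot of a round, we see that the probability that the round has an unarmed slot is at most $2m$ times the probability that it is costly.
So every round satisfies
\[
P(\text{full})\geq1-m\cdot\tfrac1{2m}-2m\,P(\text{costly}).
\]
Summing over the $8km$ rounds, we find that the expected number of full rounds is at least $4km-2mk=2km$.
Hence there is a full round with conditional probability at least $1/4$.
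Now apply L\'evy's result to the even stages and to the odd stages.

(c) Each of the $m=k^2$ slots of a round has at most one special situation, so it contributes a martingale difference in $[-1,1]$.
By Azuma's inequality, the bound fails in some round of stage $k$ with probability at most $16k^3e^{-\lambda^2k^2/2}$. This is summable in $k$.
\qed
\end{proof}

\subsection*{The smallest interval forecasts of a typical path}

\begin{proposition}\label{prop:lower}
For $P_\psi$-almost every $\omega$ and all six notions $\R$: $J_\R\subseteq I_\R(\omega)$.
\end{proposition}

\begin{proof}
We treat $v:=\max J_\R$ using the even stages. The odd stages serve for $\min J_\R$.
For $\R\in\{\wch,\ch,\sch,\co\}$, it suffices by Proposition~\ref{prop:forecasts} to find an $\R$-sample whose weighted averages of $\psi$ tend to $v$.

For $\wch$, select the $\wch$-blocks of the even stages.
For $\ch$, use the decoder to select the $\ch$-blocks of the even active stages.
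In both cases, all selected forecasts on $\omega$ equal $v$.

For $\sch$, take the weight $1/\rho$ on the $\sch$-blocks of the even stages and $0$ elsewhere. Let $N$ consist of the times just after these blocks.
By Lemma~\ref{lem:paths}(a), the share of the ordinary situations in $W_n$ tends to zero along $N$.
Moreover, $W_n\geq k^3/2\geq k$ after the block of stage $k$, so on $N$ the total weight is at least the number of stages completed by time $n$. That number is a growth function of $n$, so we have an $\sch$-sample.
For $\co$, use the decoder to put the weight $1/\rho$ on the stretches in the $\co$-blocks of the even active stages, and let $N$ consist of the times just after these stretches. Lemma~\ref{lem:paths}(a) applies as before.

For $\R\in\{\wml,\ml\}$, it suffices to show, for each rational $0\leq r<v$, that almost surely $\omega$ is not $\R$-random for $[0,r]$.
Fix a rational $\lambda>0$ with $r+3\lambda\leq v$, and let $d(x):=1+\lambda(x-r)$. Then $E_q(d)\leq1$ for all $q\in[0,r]$.

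For $\wml$, let $D(s):=1$ outside the $\wml$-blocks of the even stages.
For $s$ in such a block, obtain $G$ from the decoder, and evaluate all $f_i$ with $i\in G$ at $s$ and at the earlier situations of the block.
If one of these computations diverges, let $D(s):=0$.
Otherwise, let $D(s):=d$ if $s$ is the first situation that satisfies \eqref{eq:wml} with $G$ in place of $G_k$, and $D(s):=1$ if it is not.
Then $D$ is lower semicomputable and generates a test supermartingale for $[0,r]$.
On $\omega$ no computation diverges, and $d$ is used exactly in the special situations of these blocks.
There are infinitely many of these by Lemma~\ref{lem:paths}(d). The outcomes that follow them are independent, with probability $v$ for a one, so their average tends to $v$ almost surely.
By \eqref{eq:log}, the test supermartingale is then unbounded on $\omega$.

For $\ml$, a \emph{guess} for stage $k$ consists of a round of that stage, a set $A\subseteq\{1,\dots,k\}$ and a multiple $p'\in(0,1)$ of $\epsilon_k$. There are at most $8k^34^k$ guesses.
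Each guess defines a multiplier process $D$, which equals $1$ outside the guessed round.
For $s$ in a slot of that round, search for the least $t$ with $\pi_t>1-\frac1{2m}$, where $\pi_t$ is computed from $A$, $p'$ and the situation in which the slot began.
If the search does not end, let $D(s):=0$.
Otherwise, let $D(s):=d$ if $s$ is the first situation of the slot in $Q_t(A)$, and $D(s):=1$ if it is not.

These processes generate test supermartingales for $[0,r]$ that are uniformly lower semicomputable and at most $2^{|s|}$ in each situation $s$.
Let $T_k$ be their average over all guesses for stage $k$.
Then $T:=\sum_{k\geq2}2^{1-k}T_k$ is a lower semicomputable test supermartingale for $[0,r]$.

By Lemma~\ref{lem:typical}(b), there are arbitrarily large even stages $k$ with a full round on $\omega$.
Consider the guess that names such a round, its actual set $A$, and $p_k$.
On $\omega$, all its searches end, and it uses $d$ exactly in the $k^2$ special situations of the round.
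For large $k$, by \eqref{eq:log} and Lemma~\ref{lem:typical}(c), the logarithm of its capital after the round is at least $\lambda k^2(v-r-2\lambda)\geq\lambda^2k^2$.
At that time, $T$ is at least $2^{1-k}e^{\lambda^2k^2}/(8k^34^k)$. So $T$ is unbounded on $\omega$.
\qed
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\R$ be any of the six notions. Let $I\supseteq J_\R$ be an interval forecast that includes $[p_k-\epsilon_k,p_k+\epsilon_k]$ for all $k\geq k_0$, for some $k_0\geq2$.
Then $P_\psi$-almost every $\omega$ is $\R$-random for $I$.
\end{proposition}

\begin{proof}
First let $\R\in\{\ch,\wch\}$, and consider an $\R$-sample $(\sigma,N)$ along $\omega$.
By Lemma~\ref{lem:paths}(b) and (e), the number of special situations in $\sch$-, $\co$-, $\wml$- and $\ml$-blocks that $\sigma$ selects before time $n$ is $o(W_n)$. Here we use that there are at most two stretches of each order, and that $\sum_k\theta_k<\infty$.
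If $\R=\wch$, then $n\mapsto\sqrt{W_n}$ is a growth function, so by Lemma~\ref{lem:paths}(c) the same is true for the $\ch$-blocks.
In all remaining situations of stage $k$, the forecast is within $2\epsilon_k$ of $J_\R$.
Hence $H_\R^\psi(\omega)\subseteq J_\R$.
By Proposition~\ref{prop:forecasts}, almost surely $I_\R(\omega)\subseteq I$. For these two notions, this means that $\omega$ is $\R$-random for $I$.

Each of the other four notions has countably many test supermartingales for $I$, so it suffices to treat one such $T$.
If $\R=\ml$, then $\psi(s)\in I$ from stage $k_0$ on. From then on $T$ is a non-negative $P_\psi$-supermartingale, so it is almost surely bounded.

Now let $\R\in\{\wml,\co,\sch\}$.
If $\R=\wml$, then $T$ is generated by a lower semicomputable multiplier process $D$.
Otherwise we replace $T$ by $(T+1)/2$, which is generated by a computable $D$. This changes only the constant in the bound that we derive.
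The weight process
\[
w(s):=\max\{0,\,1-D(s)(0),\,1-D(s)(1)\}
\]
is upper semicomputable, and it is computable if $\R\in\{\co,\sch\}$.
Call the $\ml$-blocks \emph{hidden}, and if $\R\in\{\co,\sch\}$, also the $\wml$-blocks.
For $s$ in a stage $k\geq k_0$, and with $K$ as in Lemma~\ref{lem:mult}(i), let
\[
g(s):=\begin{cases}
-\epsilon_kw(s)&\text{if $s$ is ordinary and in a hidden block},\\
w(s)/\epsilon_k&\text{if $s$ is special and in a hidden block},\\
\ln K&\text{if $\R=\sch$, and $s$ is special and in a $\ch$- or $\co$-block},\\
0&\text{otherwise}.
\end{cases}
\]
We claim that $E_{\psi(s)}(T(s\,\cdot))\leq e^{g(s)}T(s)$.
This is trivial if $T(s)=0$.
If $T(s)>0$, then $E_q(D(s))\leq1$ for all $q\in I$.
The first two cases now follow from Lemma~\ref{lem:mult}(ii), and the third from Lemma~\ref{lem:mult}(i).
In the fourth case $\psi(s)\in I$, because $\psi(s)$ is $p_k$, $q_k$, or an endpoint of an interval that is included in $J_\R$ by \eqref{eq:order}.

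It follows that
\[
T(\omega_{1:n})\exp\Big(-\sum_{n_{k_0}\leq l<n}g(\omega_{1:l})\Big),\qquad n\geq n_{k_0},
\]
is a non-negative $P_\psi$-supermartingale, and hence almost surely bounded.
Since $\theta_k=\epsilon_k^2$, inequality \eqref{eq:negligible} shows that for large $k$ the sum of $g$ over any initial part of a hidden block of stage $k$ is at most $2\epsilon_k$.
The total contribution of the hidden blocks is therefore bounded above.
For $\R\in\{\wml,\co\}$, we conclude that $T$ is almost surely bounded.

For $\R=\sch$, we almost surely have $T(\omega_{1:n})\leq cK^{\nu(n)}$ for all $n$. Here $c$ depends on $\omega$, and $\nu(n)$ counts the special situations in $\ch$- and $\co$-blocks before time $n$.
For any growth function $\tau$, Lemma~\ref{lem:paths}(c) gives $\nu(n)\leq\frac12\log_K(1+\tau(n))$ for large $n$.
So $T(\omega_{1:n})\leq c\sqrt{1+\tau(n)}$ eventually, and $T(\omega_{1:n})-\tau(n)\to-\infty$.
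Thus $T$ is not computably unbounded on $\omega$.
\qed
\end{proof}

\proofof{Theorem~\ref{thm:main}}
The inclusions \eqref{eq:order} are necessary by \cite[Corollary 1]{PBC}.
Assume that they hold, and let $\psi$ be as above.
Since $p\in J_\R$ and $p_k\to p$, Proposition~\ref{prop:upper} applies to each of the countably many intervals
\[
[\min J_\R-1/n,\ \max J_\R+1/n]\cap[0,1],\qquad n\in\mathbb{N}.
\]
So almost every $\omega$ is almost $\R$-random for $J_\R$, for all six notions, and in particular $I_\R(\omega)\subseteq J_\R$.
Proposition~\ref{prop:lower} gives equality.
If such an $\omega$ is almost $\R$-random for $I$, then every enlargement of $I$ includes $I_\R(\omega)=J_\R$, and hence so does $I$. This proves (i).

If $J_\wch$ is not a singleton, then $p$ lies in the interior of every $J_\R$.
Proposition~\ref{prop:upper} then applies to $I=J_\R$ itself, which together with (i) proves (ii).
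\qed

\proofof{Corollary~\ref{cor:gap}}
Take $\{1/2\}$ for $J_{\R'}$ and for every interval that \eqref{eq:order} requires to be included in $J_{\R'}$. Take $[0,1]$ for the others, which include $J_\R$.
This choice satisfies \eqref{eq:order}, so Theorem~\ref{thm:main} applies.
\qed

\end{document}
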